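\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\hb}{\overline{\bm{h}}}
\newcommand{\mT}{\bm{\Theta}}
\newtheorem{thm}{Theorem}[section]

\title{Learnability with Graph Neural Tangent Kernels:\\ A Short Proof by Shifting the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Hou, P\'oczos, Salakhutdinov, Wang and Xu showed that a Graph Neural Tangent Kernel (GNTK) needs only polynomially many samples to learn certain smooth functions of a graph. Their main theorem bounds $\vy^\top\mT^{-1}\vy$, where $\mT$ is the kernel matrix and $\vy$ is the label vector. Existing routes to such a bound rely on a power series for the kernel or on the theory of Hermite polynomials. This paper proves the theorem, with the same hypotheses and constants, from the formula for a shifted Gaussian density and the Cauchy--Schwarz inequality. The proof takes less than a page. It does not evaluate the kernel, and it expands neither the kernel nor the activation.
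\end{abstract}

\section{Introduction}
\label{sec:intro}
Neural tangent kernels describe the training of infinitely wide neural networks~\citep{jacot}. \citet{du} computed these kernels for graph neural networks and proved a learning guarantee for the simplest one. Their main theorem says that $\vy^\top\mT^{-1}\vy$ is bounded, independently of the sample size and the dimension, when the labels are sums of linear functions and even powers of linear functions of the aggregated node features. A standard generalization bound turns this into polynomial sample complexity.

There are two established routes to bounds of this kind. The first, which \citet{du} adapted from \citet{arora}, evaluates the kernel in closed form, expands it in a power series, and compares it with polynomial kernels. Versions of this argument appear in \citet{bai} and \citet{agarwala}.

The second route writes a monomial as the correlation of a random neuron with a Hermite polynomial. This idea appears in \citet{all} and \citet{al}. The closest work to ours is \citet[Section~4.2]{daniely}, who gives such a representation for neural tangent features of vector inputs. His calculation is brief, but it rests on the Hermite expansion of the activation and on the correlation formula for Hermite polynomials. Explicit constants require, in addition, the Hermite coefficients of the step function. How much of this background does the theorem need?

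\paragraph{Our Contributions.}
We give a proof that needs none of it as input. We translate the Gaussian weight vector in the direction of the target and differentiate with respect to the length of the translation. The resulting identity, used twice, supplies the test function, its norm, and its correlation with a neuron, constant included. The Cauchy--Schwarz inequality then gives the theorem of \citet{du} exactly as stated there.

The contribution is this shorter derivation; its ingredients are known. The test function that comes out is, up to scaling, the one in \citet{daniely}. The identity is a form of Gaussian integration by parts. Combining derivatives of a likelihood ratio with Cauchy--Schwarz is the device by which \citet{bhatt} extended the Cram\'er--Rao inequality.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:kernel} defines the kernel. Section~\ref{sec:theory} states the results, and Section~\ref{sec:compare} compares the proof with earlier ones. The proofs are in Appendix~\ref{sec:proofs}.

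\section{Preliminaries}
\label{sec:pre}
Each node $u$ of a finite graph $G=(V,E)$ has a feature vector $\bm{h}_u\in\R^d$ and a set of neighbors $\mathcal{N}(u)$. We write $\|\cdot\|$ for the Euclidean norm, $\sigma(z)=\max\{z,0\}$ for the ReLU, and $\dot\sigma(z)=\bm{1}[z\ge0]$ for its derivative. An expectation without a subscript is over a standard Gaussian vector $\vw\in\R^d$, and $\Phi$ is the standard normal distribution function. The double factorial is $k!!=k(k-2)(k-4)\cdots$, with $0!!=(-1)!!=1$.

The network analyzed by \citet{du} consists of two operations.

\paragraph{BLOCK Operation.}
Every node adds up the features in its closed neighborhood and normalizes the sum, which is assumed to be nonzero:
\[
\hb_u=c_u\sum_{v\in\mathcal{N}(u)\cup\{u\}}\bm{h}_v,
\qquad
c_u=\Big\|\sum_{v\in\mathcal{N}(u)\cup\{u\}}\bm{h}_v\Big\|^{-1}.
\]
One fully-connected ReLU layer is then applied to the unit vector $\hb_u$.

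\paragraph{READOUT Operation.}
The outputs of this layer are summed over the nodes of the graph.

\section{GNTK Formulas}
\label{sec:kernel}

\subsection{Intuition}
A hidden unit with weight vector $\vw$ has output and gradient
\[
f_G(\vw)=\sum_{u\in V}\sigma(\vw^\top\hb_u),
\qquad
\vg_G(\vw)=\sum_{u\in V}\dot\sigma(\vw^\top\hb_u)\,\hb_u .
\]
If $\vw$ is moved to $\vw+s\vb$, the unit is active at node $u$ with probability $\Phi(s\,\hb_u^\top\vb)$. Each derivative in $s$ brings out one factor $\hb_u^\top\vb$. The powers of $\hb_u^\top\vb$ that make up the labels therefore come from the chain rule.

\subsection{Formula for the Kernel}
The GNTK of the network above is
\begin{equation}\label{eq:kernel}
\Theta(G,G')=c_\sigma\,\E\left[\vg_G(\vw)^\top\vg_{G'}(\vw)+f_G(\vw)f_{G'}(\vw)\right].
\end{equation}
This is the definition in \citet[Section~3.2]{du} for one BLOCK operation with one layer, where the Gaussian pair attached to nodes $u,u'$ is realized as $(\vw^\top\hb_u,\vw^\top\hb_{u'})$. That paper sets $c_\sigma=2$ in its definitions and computes with $c_\sigma=1$ in its appendix. We allow any $c_\sigma\in[1,2]$.

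\section{Theoretical Analysis}
\label{sec:theory}
Let $(G_1,y_1),\dots,(G_n,y_n)$ be labeled graphs, with $G_i=(V_i,E_i)$, and let $\mT_{ij}=\Theta(G_i,G_j)$. By~\eqref{eq:kernel}, $\mT$ is positive semi-definite. As in \citet{du}, it is assumed to be invertible. Kernel regression returns
\[
f_{ker}(G)=\sum_{i=1}^n(\mT^{-1}\vy)_i\,\Theta(G,G_i).
\]
This predictor fits the training labels exactly, and its norm in the reproducing kernel Hilbert space (RKHS) of $\Theta$ is $\sqrt{\vy^\top\mT^{-1}\vy}$.

We first recall why this norm matters. The following textbook bound is used only in the last paragraph of this section.

\begin{thm}[\citealp{bartlett}; see also \citealp{mohri}]\label{thm:gen}
Fix $B>0$, $\delta\in(0,1)$, and a loss $\ell:\R\times\R\to[0,1]$ that is $1$-Lipschitz in its first argument. With probability at least $1-\delta$ over $n$ independent samples from a distribution $\mathcal{D}$, every function $f$ of RKHS norm at most $B$ satisfies
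\[
\E_{(G,y)\sim\mathcal{D}}\,\ell(f(G),y)\le\frac1n\sum_{i=1}^n\ell(f(G_i),y_i)+\frac{2B\sqrt{\tr(\mT)}}{n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{thm}

The main theorem provides the radius $B$.

\begin{thm}[{\citealp[Theorem~4.2]{du}}]\label{thm:main}
Let $\alpha_1,\alpha_2,\alpha_4,\ldots\in\R$ and $\vb_1,\vb_2,\vb_4,\ldots\in\R^d$, and suppose that
\begin{equation}\label{eq:labels}
y_i=\alpha_1\sum_{u\in V_i}\hb_u^\top\vb_1+\sum_{l=1}^\infty\alpha_{2l}\sum_{u\in V_i}\big(\hb_u^\top\vb_{2l}\big)^{2l}
\qquad(i=1,\dots,n).
\end{equation}
Then
\[
\sqrt{\vy^\top\mT^{-1}\vy}\le B:=2|\alpha_1|\,\|\vb_1\|+\sum_{l=1}^\infty\sqrt{2\pi}\,(2l-1)\,|\alpha_{2l}|\,\|\vb_{2l}\|^{2l}.
\]
\end{thm}

The trace can also be bounded without evaluating the kernel.

\begin{thm}[{\citealp[Theorem~4.3]{du}}]\label{thm:trace}
If every training graph has at most $\overline{V}$ nodes, then $\tr(\mT)\le2n\overline{V}^2$.
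\end{thm}

Now let the samples be drawn independently from $\mathcal{D}$. Suppose that the assumptions of this section hold almost surely, with fixed coefficients in~\eqref{eq:labels} and $0<B<\infty$, and that $\ell(y,y)=0$. The three theorems show that, with probability at least $1-\delta$,
\[
\E_{(G,y)\sim\mathcal{D}}\,\ell(f_{ker}(G),y)\le\frac{2\sqrt2\,B\,\overline{V}}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
This is the polynomial sample complexity obtained by \citet{du}.

\section{Comparison with Earlier Proofs}
\label{sec:compare}
Table~\ref{tab:compare} lists what each route must establish to reach Theorem~\ref{thm:main} from the definition~\eqref{eq:kernel}. Two steps are common to all routes and are not listed. One is an elementary estimate of factorials. The other is the passage from features to $\vy^\top\mT^{-1}\vy$. For this, \citet{du} use the monotonicity of matrix inversion and \citet{daniely} uses the description of an RKHS by a feature map. We test against the vector $\mT^{-1}\vy$, a standard shortcut that would serve the other routes as well.

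\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Route} & \textbf{Facts required}\\
\midrule
Power series & The arccosine formula for a bivariate Gaussian orthant\\
\citep{arora,du} & The arcsine series on the closed interval $[-1,1]$\\
 & Feature maps for the polynomial kernels\\
\midrule
Hermite expansion & Orthonormality and completeness of the Hermite basis\\
\citep{daniely} & Correlations of Hermite polynomials of a Gaussian pair\\
 & The Hermite coefficients of $\dot\sigma$ \citep{dfs}\\
\midrule
This paper & The shifted Gaussian density, differentiated at shift $0$\\
 & The derivatives of $e^{-s^2/2}$ at $0$\\
\bottomrule
\end{tabular}
\caption{\textbf{Inputs to three proofs of Theorem~\ref{thm:main}.}}
\label{tab:compare}
\end{table}

Both earlier routes in the table evaluate an integral over two correlated Gaussians and justify an infinite expansion. In ours, each expectation that is evaluated directly involves one scalar Gaussian, and the only series that has to be summed is the one in the statement.

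The simplification loses nothing in the constants. Before the final estimate of factorials, our proof gives the factor $\sqrt{k!}/|\Phi^{(k)}(0)|$ for the term of degree $k+1=2l$. Its inverse square is
\[
\frac{1}{2\pi}\cdot\frac{(2l-3)!!}{(2l-2)!!\,(2l-1)},
\]
which is exactly the series coefficient computed by \citet{du}.

\begin{thebibliography}{99}

\bibitem[Agarwala et~al.(2020)]{agarwala}
Atish Agarwala, Abhimanyu Das, Rina Panigrahy, and Qiuyi Zhang.
\newblock Learning the gravitational force law and other analytic functions.
\newblock \emph{arXiv:2005.07724}, 2020.

\bibitem[Allen-Zhu and Li(2019)]{al}
Zeyuan Allen-Zhu and Yuanzhi Li.
\newblock What can {ResNet} learn efficiently, going beyond kernels?
\newblock \emph{arXiv:1905.10337}, 2019.

\bibitem[Allen-Zhu et~al.(2018)]{all}
Zeyuan Allen-Zhu, Yuanzhi Li, and Yingyu Liang.
\newblock Learning and generalization in overparameterized neural networks, going beyond two layers.
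\newblock \emph{arXiv:1811.04918}, 2018.

\bibitem[Arora et~al.(2019)]{arora}
Sanjeev Arora, Simon~S. Du, Wei Hu, Zhiyuan Li, and Ruosong Wang.
\newblock Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks.
\newblock \emph{arXiv:1901.08584}, 2019.

\bibitem[Bai and Lee(2019)]{bai}
Yu~Bai and Jason~D. Lee.
\newblock Beyond linearization: On quadratic and higher-order approximation of wide neural networks.
\newblock \emph{arXiv:1910.01619}, 2019.

\bibitem[Bartlett and Mendelson(2002)]{bartlett}
Peter~L. Bartlett and Shahar Mendelson.
\newblock Rademacher and {G}aussian complexities: Risk bounds and structural results.
\newblock \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Bhattacharyya(1946)]{bhatt}
A.~Bhattacharyya.
\newblock On some analogues of the amount of information and their use in statistical estimation.
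\newblock \emph{Sankhy\=a}, 8:1--14, 1946.

\bibitem[Daniely(2019)]{daniely}
Amit Daniely.
\newblock Neural networks learning and memorization with (almost) no over-parameterization.
\newblock \emph{arXiv:1911.09873}, 2019.

\bibitem[Daniely et~al.(2016)]{dfs}
Amit Daniely, Roy Frostig, and Yoram Singer.
\newblock Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity.
\newblock \emph{arXiv:1602.05897}, 2016.

\bibitem[Du et~al.(2019)]{du}
Simon~S. Du, Kangcheng Hou, Barnab\'as P\'oczos, Ruslan Salakhutdinov, Ruosong Wang, and Keyulu Xu.
\newblock Graph neural tangent kernel: Fusing graph neural networks with graph kernels.
\newblock \emph{arXiv:1905.13192}, 2019.

\bibitem[Jacot et~al.(2018)]{jacot}
Arthur Jacot, Franck Gabriel, and Cl\'ement Hongler.
\newblock Neural tangent kernel: Convergence and generalization in neural networks.
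\newblock \emph{arXiv:1806.07572}, 2018.

\bibitem[Mohri et~al.(2018)]{mohri}
Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar.
\newblock \emph{Foundations of Machine Learning}.
\newblock MIT Press, second edition, 2018.

\end{thebibliography}

\newpage
\appendix
\section{Missing Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We may assume $B<\infty$. Put $N=\sqrt{\vy^\top\mT^{-1}\vy}$, $\va=\mT^{-1}\vy$ and $\vg=\sum_i a_i\vg_{G_i}$. By~\eqref{eq:kernel} and $c_\sigma\ge1$,
\begin{equation}\label{eq:norm}
N^2=\va^\top\vy=\va^\top\mT\va\ge\E\|\vg(\vw)\|^2 .
\end{equation}

Fix $\vb\in\R^d$ and an integer $k\ge0$. For any measurable $\psi$ of polynomial growth, shifting the Gaussian density gives
$\E\,\psi(\vw+s\vb)=\E\big[\psi(\vw)\,e^{s\vw^\top\vb-s^2\|\vb\|^2/2}\big]$.
Differentiating $k$ times at $s=0$, we get
\begin{equation}\label{eq:shift}
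\frac{d^k}{ds^k}\Big|_{s=0}\E\,\psi(\vw+s\vb)=\E\big[\psi(\vw)\,H(\vw^\top\vb)\big],
\end{equation}
where $H(z)=\frac{d^k}{ds^k}\big|_{s=0}\,e^{sz-s^2\|\vb\|^2/2}$ is a monic polynomial of degree $k$. Differentiation under the expectation is allowed because, for $|s|\le1$, the integrand and its first $k$ derivatives are bounded by $Ce^{C\|\vw\|}$ for some constant $C$.

We use~\eqref{eq:shift} twice. If $\psi(\vw)=\dot\sigma(\vw^\top\vx)$ with $\|\vx\|=1$, then $\E\,\psi(\vw+s\vb)=\Phi(s\,\vx^\top\vb)$. If $\psi(\vw)=H(\vw^\top\vb)$, then $\E\,\psi(\vw+s\vb)=\E\,H(\vw^\top\vb+s\|\vb\|^2)$, which is $\|\vb\|^{2k}s^k$ plus lower powers of $s$. Hence
\[
\E\big[\dot\sigma(\vw^\top\vx)\,H(\vw^\top\vb)\big]=\Phi^{(k)}(0)\,(\vx^\top\vb)^k,
\qquad
\E\big[H(\vw^\top\vb)^2\big]=k!\,\|\vb\|^{2k}.
\]
In the first identity take $\vx=\hb_u$, multiply by $a_i\,\hb_u^\top\vb$, and sum over $i$ and $u\in V_i$. By Cauchy--Schwarz, \eqref{eq:norm} and the second identity,
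\begin{equation}\label{eq:key}
\big|\Phi^{(k)}(0)\big|\cdot\Big|\sum_{i=1}^n a_i\sum_{u\in V_i}(\hb_u^\top\vb)^{k+1}\Big|
=\Big|\E\big[\vb^\top\vg(\vw)\,H(\vw^\top\vb)\big]\Big|
\le N\sqrt{k!}\,\|\vb\|^{k+1}.
\end{equation}

For $k=0$ we have $\Phi(0)=1/2$. For odd $k=2m+1$, the formula $\sqrt{2\pi}\,\Phi'(s)=e^{-s^2/2}$ and the inequality $k!=k!!\,(k-1)!!\le(k!!)^2$ give
\[
\sqrt{2\pi}\,\big|\Phi^{(k)}(0)\big|=\frac{(2m)!}{2^m\,m!}=\frac{k!!}{k}\ge\frac{\sqrt{k!}}{k}.
\]
So the double sum in~\eqref{eq:key} has absolute value at most $2N\|\vb\|$ when $k=0$, and at most $\sqrt{2\pi}\,kN\|\vb\|^{k+1}$ when $k$ is odd. Substitute~\eqref{eq:labels} into $\va^\top\vy$ and apply these bounds with $(k,\vb)=(0,\vb_1)$ and $(k,\vb)=(2l-1,\vb_{2l})$. The result is $N^2=\va^\top\vy\le NB$, so $N\le B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}
\begin{proof}
Each $\vw^\top\hb_u$ is standard normal, so $\E[\dot\sigma(\vw^\top\hb_u)^2]=\E[\sigma(\vw^\top\hb_u)^2]=1/2$. By~\eqref{eq:kernel} and Cauchy--Schwarz over the nodes,
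\[
\Theta(G,G)\le c_\sigma|V|\sum_{u\in V}\E\big[\dot\sigma(\vw^\top\hb_u)^2+\sigma(\vw^\top\hb_u)^2\big]=c_\sigma|V|^2\le2|V|^2 .
\]
Summing over the $n$ training graphs proves the claim.
\end{proof}

\end{document}
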